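# Fault-Tolerant Spectral Sparsification through One Random Partition

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhu, Storandt, Lam, Han and Bi (2019) constructed spectral sparsifiers that tolerate $f$ vertex or edge faults by alternating fault-tolerant spanner computations with uniform sampling. We give a short proof of their main theorem that needs neither spanners nor iteration. One random partition determines the sampling probabilities, and the analysis consists of two elementary lemmas and one matrix Chernoff bound. The size improves to $O(fn+n\log n/\epsilon^2)$. As in the original proof, the success probability refers to each fixed fault set. If all fault sets must be handled simultaneously, we show that the original size bound is false for small $\epsilon$, and that our algorithm attains it for every fixed $\epsilon$.

## 1. Introduction

Many estimators on a graph $G$ depend on it only through the Laplacian form $x^TL_Gx$. They become cheaper to compute when $G$ is replaced by a sparse re-weighted subgraph $H$ with nearly the same form. To handle changing graphs, Zhu et al. (2019) introduced *fault-tolerant* (*FT*) sparsifiers, for which $H-F$ approximates $G-F$ after a set $F$ of at most $f$ vertices (*VFT*) or edges (*EFT*) fails. For a graph with $n$ vertices and $m$ edges and any $\rho>1$, their main theorem (Theorem 1 there) gives, with high probability, a $(1\pm\epsilon)$-approximation of expected size

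$$O(fn\log\rho+n\log^2n\log^3\rho/\epsilon^2+m/\rho).\tag{1}$$

The probability in this statement can be read in two ways. Under the *per-set* guarantee, each $F$ is handled with high probability. Under the *uniform* guarantee, with high probability all $F$ are handled at once. The definition of Zhu et al. suggests the second reading, but their proof fixes $F$ and addresses the first. Oko et al. (2022) pointed out that the result is of the per-set kind, which they call weak fault tolerance.

**Our Contribution.** Section 3 proves the theorem of Zhu et al. for arbitrary positive weights, all parameters and both kinds of faults, with the smaller size $O(fn+n\log n/\epsilon^2)$. The original argument combines a size theorem for *FT* spanners, an extraction of short disjoint paths, resistance estimates along those paths, matrix concentration, and an induction over $\log\rho$ rounds. Our proof samples once, and matrix concentration is the only substantial result it cites.

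Section 4, which is not needed for that proof, treats the uniform reading. A lower bound of $\Omega(fn/\epsilon)$ shows that (1) cannot hold in general under this reading. Our algorithm gives the uniform guarantee with $O((f+\log n)n/\epsilon^2)$ edges, which implies (1) for every fixed $\epsilon$.

## 2. Background

**Graph Sparsification.** Spielman & Srivastava (2011) sample edges according to their leverage scores, that is, weight times effective resistance. Koutis & Xu (2016) certify small leverage by edge-disjoint paths, one from each of several spanners. Our Lemma 1 uses the same principle of parallel certificates. Cohen et al. (2015) score a matrix row against a uniform sample with that row adjoined, and bound the expected total score. The edge case of our Lemma 2 is their Theorem 1, adapted to independent sampling. Chen et al. (2022) studied resistances under vertex sampling for use in sketching.

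**Fault-Tolerant Subgraphs.** Dinitz & Krauthgamer (2011) built *FT* spanners from random induced subgraphs. Bodwin & Patel (2019) used such subgraphs to simplify and improve the spanner bound of Bodwin et al. (2018), on which Zhu et al. rely. Bodwin et al. (2021) test an edge inside random induced subgraphs to which its endpoints are added. We apply that device directly to leverage scores. The earlier proofs for *FT* spectral sparsifiers known to us, including the hypergraph extension of Oko et al. (2022), go through spanners and repeated sampling. Prabhu et al. (2026) study a different problem, in which a corrupted coreset is decoded to approximate the original data. Their lower bound and ours both delete the heaviest entries.

**Notation and Definition.** The graph $G(V,E,W)$ is simple and undirected, with positive weights and $n\ge2$. *With high probability* (*w.h.p.*) means with probability at least $1-n^{-c}$, for any chosen constant $c$. For $e=(u,v)$, let $b_e=\mathbf 1_u-\mathbf 1_v$ and $A_e=W(e)b_eb_e^T$. A subgraph $K$ has the $n\times n$ Laplacian $L_K=\sum_{e\in K}A_e$. We write $A\preceq B$ when $B-A$ is positive semidefinite.

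The *leverage* of an edge $e\in K$ is $\tau_K(e)=W(e)\,b_e^TL_K^+b_e$. It satisfies

$$A_e\preceq\tau_K(e)L_K,\qquad\sum_{e\in K}\tau_K(e)\le|V(K)|.\tag{2}$$

The first inequality is Cauchy–Schwarz, since $b_e$ lies in the range of $L_K$. The second holds because the sum equals $\operatorname{tr}(L_K^+L_K)=\operatorname{rank}L_K$.

To treat both settings together, call the objects that can fail *items*. The set of items is $U=V$ for *VFT* and $U=E$ for *EFT*. Let $\bar e$ be the set of items whose failure removes $e$: its two endpoints for *VFT*, and $\{e\}$ for *EFT*. Put $d=|\bar e|$. For $S\subseteq U$, let $G[S]=G-(U\setminus S)$, whose edges are those with $\bar e\subseteq S$. Finally, for any edge $e$ of $G$, define

$$\tau(e,S)=\tau_{G[S\cup\bar e]}(e).$$

## 3. FT Spectral Sparsifiers

**Definition 1.** *A re-weighted subgraph $H$ of $G$ **tolerates** $F\subseteq U$ with error $\epsilon$ if*

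$$(1-\epsilon)L_{G-F}\preceq L_{H-F}\preceq(1+\epsilon)L_{G-F}.$$

### 3.1. Proposed Algorithm

**Theorem 1.** *Let $f$ be a positive integer, let $\epsilon,\delta\in(0,1)$, and put $t=\max\{f,\lceil3\epsilon^{-2}\ln(2n/\delta)\rceil\}$. In both the VFT and EFT settings, one can construct in polynomial time a random re-weighted subgraph $H$ of expected size at most $16tn$, such that each $F$ with $|F|\le f$ is tolerated with error $\epsilon$ with probability at least $1-\delta$.*

For $\delta=n^{-c}$ the size is $O(fn+n\log n/\epsilon^2)$, which is within (1) for every $\rho\ge2$. For $1<\rho<2$, the graph $G$ itself has at most $2m/\rho$ edges. Theorem 1 therefore gives (1) for all $\rho>1$.

The idea is to split the items into $4t$ random classes and measure the leverage of each edge against every class. If the average is small, many classes separately certify that the edge is unimportant. Each fault touches only one class, so many of the certificates survive.

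**Algorithm 1** *Partition-and-Sample*

**Require:** $G(V,E,W)$ and a positive integer $t$

**Ensure:** $H$

1. Put each item independently and uniformly into one of the classes $S_1,\dots,S_{4t}$.
2. For each edge $e$, set $p_e=\min\big\{1,\ \frac1t\sum_{i=1}^{4t}\tau(e,S_i)\big\}$.
3. Independently for each edge $e$, with probability $p_e$ add $e$ to $H$ with weight $W(e)/p_e$.

The first lemma says that disjoint certificates add up.

**Lemma 1.** *Let $T\subseteq U$, let $e$ be an edge of $G[T]$, and let $0<p\le1$. If $T$ contains $s\ge1$ pairwise disjoint sets $T_i$ with $\tau(e,T_i)\le p/2$, then $A_e/p\preceq L_{G[T]}/s$.*

*Proof.* The graphs $G[T_i\cup\bar e]$ are subgraphs of $G[T]$. An edge lying in two of them has all its items in $\bar e$, so it is $e$. Summing the first inequality of (2) over these graphs gives

$$sA_e\preceq\frac p2\sum_{i=1}^sL_{G[T_i\cup\bar e]}\preceq\frac p2\big(L_{G[T]}+sA_e\big)\preceq\frac p2L_{G[T]}+\frac s2A_e.$$

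Subtract the last term and divide by $sp/2$. □

The second lemma bounds the size.

**Lemma 2.** *In Algorithm 1, $\mathbb E\sum_ep_e\le16tn$.*

*Proof.* A class $S$ contains each item independently with probability $q=1/(4t)$. The event $\bar e\subseteq S$ has probability $q^d$, and the law of $S$ given this event is the unconditional law of $S\cup\bar e$. By the second inequality of (2),

$$q^d\sum_{e\in E}\mathbb E\,\tau(e,S)=\mathbb E\sum_{e\in G[S]}\tau_{G[S]}(e)\le\mathbb E\,|V(G[S])|=q^{d-1}n.$$

So $\sum_e\mathbb E\,\tau(e,S)\le4tn$. Sum over the $4t$ classes and divide by $t$. □

We use the matrix Chernoff bound in the following standard form, as Zhu et al. do. It follows from Theorem 1.1 of Tropp (2012) after conjugating by $Z^{-1/2}$ on the range of $Z$.

**Theorem 2.** *(Tropp, 2012) Let $Y$ be a finite sum of independent random positive semidefinite $n\times n$ matrices, let $Z=\mathbb EY$, and let $s>0$. Suppose every summand is always $\preceq Z/s$. Then for $\epsilon\in(0,1)$, we have $(1-\epsilon)Z\preceq Y\preceq(1+\epsilon)Z$ with probability at least $1-2n\exp(-\epsilon^2s/3)$.*

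*Proof of Theorem 1.* If $m\le tn$, return $G$. Otherwise run Algorithm 1, which computes $4tm\le4m^2$ leverages and so takes polynomial time. Lemma 2 bounds the expected size.

Fix any partition and any $F$ with $|F|\le f$. Let $e$ be an edge of $G-F$ with $p_e<1$. Since $\sum_i\tau(e,S_i)=tp_e$, at most $2t$ classes have $\tau(e,S_i)>p_e/2$. At most $f\le t$ classes meet $F$. At least $t$ classes remain, so Lemma 1 with $T=U\setminus F$ gives

$$A_e/p_e\preceq L_{G-F}/t.$$

Now write $L_{H-F}$ as a sum of independent matrices over the edges of $G-F$. An edge with $p_e<1$ contributes $A_e/p_e$ or $0$. An edge with $p_e=1$ contributes $t$ constant summands $A_e/t$. The sum has mean $L_{G-F}$, and every summand is $\preceq L_{G-F}/t$. By Theorem 2, the probability that $H$ does not tolerate $F$ is at most $2n\exp(-\epsilon^2t/3)\le\delta$. □

### 3.2. Using the FT Spectral Sparsifiers

The size bound can also be made to hold w.h.p. The spectral argument works for every partition, so we may redraw the partition until $\sum_ep_e\le32tn$. By Markov's inequality this takes at most two draws on average. By the scalar Chernoff bound, $H$ then has at most $64tn$ edges except with probability $\exp(-32tn/3)$.

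In a dynamic application, a union bound covers any polynomially long sequence of fault sets chosen independently of $H$. Restricting the quadratic forms to $\{0,1\}^n$ gives *FT* cut sparsifiers of the same size, so these need no separate construction.

## 4. Uniform FT Spectral Sparsifiers

### 4.1. A Lower Bound

**Theorem 3.** *Let $G$ be the complete graph with unit weights, let $\epsilon\in(0,1)$, and let $1\le f\le\epsilon(n-1)$. In either setting, if $H$ tolerates every $F$ with $|F|\le f$ with error $\epsilon$, then $H$ has at least $fn/(6\epsilon)$ edges.*

*Proof.* The Laplacian form at $\mathbf 1_v$ is the weighted degree of $v$. Suppose $v$ has $k$ edges in $H$. Taking $F=\emptyset$ shows that their total weight is at most $(1+\epsilon)(n-1)$.

Let $F$ consist of the $\min\{f,k\}$ heaviest of these edges (*EFT*), or of their other endpoints (*VFT*). In $G-F$, the vertex $v$ has degree at least $n-1-f>0$. Hence $k>f$, and

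$$(1-f/k)(1+\epsilon)(n-1)\ge(1-\epsilon)(n-1-f)\ge(1-\epsilon)^2(n-1).$$

Thus $1-f/k\ge(1-\epsilon)^2/(1+\epsilon)\ge1-3\epsilon$. Every vertex therefore has at least $f/(3\epsilon)$ edges in $H$. □

Take $f=\lfloor\sqrt n\rfloor$, $\epsilon=n^{-1/4}$ and $\rho=n$. Theorem 3 requires $\Omega(n^{7/4})$ edges, whereas (1) is $O(n^{3/2}\log^5n)$. So (1) is false under the uniform reading.

### 4.2. An Upper Bound

**Theorem 4.** *Let $f$ be a positive integer, let $\epsilon,\delta\in(0,1)$, and put $\eta=\epsilon/3$. In either setting, run Algorithm 1 with*

$$t=\Big\lceil16\eta^{-2}\ln\frac{2^{f+3}n^2}{\eta\delta}\Big\rceil.$$

*With probability at least $1-\delta$, the output tolerates all $F$ with $|F|\le f$ simultaneously, with error $\epsilon$.*

Take $\delta=n^{-c}$, and return $G$ if $\epsilon<1/n$. By Lemma 2, the expected size is $O((f+\log n)n/\epsilon^2)$. This gives (1) with the uniform guarantee whenever $\epsilon$ is fixed, and also whenever $f=O(\log^2n\log^3\rho)$.

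A union bound in Theorem 1 would cost $f\log n$ in place of $f+\log n$. To avoid this loss, we show that $H$ tolerates the failure of a random half of the items, and then average over the halves. We need Hoeffding's inequality for balls and bins, which holds by negative association.

**Theorem 5.** *(Dubhashi & Ranjan, 1998) Put items independently and uniformly into classes. Let $\mathcal P$ be a family of item sets that is closed under subsets or closed under supersets. Among $r$ specified classes, let $X$ be the number belonging to $\mathcal P$. Then $\Pr[X\le\mathbb EX-a]\le\exp(-2a^2/r)$ for all $a>0$.*

*Proof of Theorem 4.* **A random half.** Draw a second partition $S'_1,\dots,S'_{4t}$ independently of the algorithm. Then $T=S'_1\cup\dots\cup S'_{2t}$ is a uniformly random subset of $U$, independent of $H$. Call $T$ *good* if $H$ tolerates $U\setminus T$ with error $\eta$, and *bad* otherwise.

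For each edge $e$, choose a lower quartile $\mu_e$ of $\tau(e,S_1)$, so that

$$\Pr[\tau(e,S_1)\ge\mu_e]\ge3/4,\qquad\Pr[\tau(e,S_1)\le\mu_e]\ge1/4.$$

The leverage is the least scalar satisfying the first inequality of (2), as testing with $L_K^+b_e$ shows. So $\tau(e,S)$ does not increase as $S$ grows, and Theorem 5 gives the following.

- Except with probability $\exp(-t/2)$, at least $2t$ of $S_1,\dots,S_{4t}$ have $\tau(e,S_i)\ge\mu_e$.
- Except with probability $\exp(-t/16)$, at least $t/4$ of $S'_1,\dots,S'_{2t}$ have $\tau(e,S'_i)\le\mu_e$.

Fix two partitions for which both statements hold for every edge. Let $e\in G[T]$ have $p_e<1$. The first statement gives $\mu_e\le p_e/2$. The second statement and Lemma 1 then give $A_e/p_e\preceq(4/t)L_{G[T]}$. Applying Theorem 2 as in the proof of Theorem 1, we find that $T$ is bad with conditional probability at most $2n\exp(-\eta^2t/12)$. Altogether,

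$$\Pr_{H,T}[T\text{ is bad}]\le(2m+2n)\exp(-\eta^2t/16)\le2n^2\exp(-\eta^2t/16)\le\delta\eta\,2^{-f-2}.$$

By Markov's inequality, with probability at least $1-\delta$ the output $H$ satisfies

$$\Pr_T[T\text{ is bad}]\le\eta\,2^{-f-2}.\tag{3}$$

**Averaging.** Fix such an $H$, take any $F$ with $|F|\le f$, and put $\pi=2^{-|F|-d}\ge2^{-f-2}$. For $K\in\{G,H\}$, define

$$M_K=\pi^{-1}\,\mathbb E_T\big[\mathbf 1\{T\text{ is good},\ T\cap F=\emptyset\}\,L_{K[T]}\big].$$

An edge removed by $F$ contributes nothing to $M_K$. For any other edge $e$, the event $\bar e\subseteq T\subseteq U\setminus F$ has probability exactly $\pi$. By (3), also requiring $T$ to be good lowers this probability by at most $\eta\pi$. Hence

$$(1-\eta)L_{K-F}\preceq M_K\preceq L_{K-F}.$$

Only good sets enter the average, so $(1-\eta)M_G\preceq M_H\preceq(1+\eta)M_G$. Combining these inequalities,

$$(1-\eta)^2L_{G-F}\preceq L_{H-F}\preceq\frac{1+\eta}{1-\eta}L_{G-F}.$$

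Since $\eta=\epsilon/3<1/3$, both factors lie in $[1-\epsilon,1+\epsilon]$. □

## 5. Conclusion and Future Work

One random partition and one round of sampling prove the theorem of Zhu et al. (2019), in the per-set sense of its original proof, with a smaller size bound. The uniform version of their bound is false in general, and the same algorithm attains it for fixed $\epsilon$. We have not determined where between $fn/\epsilon$ and $fn/\epsilon^2$ the cost of uniform fault tolerance lies. It would also be useful to approximate the probabilities $p_e$ in nearly linear time.
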